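# Minimum-Energy Control with an Absolute-Error Chance Constraint: A Quadratic Approximation with the Sharp Uniform Factor √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop stochastic minimum-energy control (SMEC) seeks the cheapest input sequence that brings a linear Gaussian system near a target with a prescribed probability. If the terminal error is normalized by its covariance, this is a quadratically constrained quadratic program (QCQP). If the error is measured in the Euclidean norm, it is in general not one. In this paper, we ask how far it can be from one. We assume that the terminal covariance is known and positive definite, and that a zero mean error satisfies the chance constraint strictly. We construct an ellipsoid $\mathcal E$ such that the set $\mathcal K$ of admissible mean errors satisfies $\mathcal E\subseteq\mathcal K\subseteq\sqrt2\,\mathcal E$, for every dimension, covariance, tolerance and risk level. The ellipsoid is determined by two scalars. It gives a safe control from one QCQP and a lower bound on the optimal energy from another. Finally, we show that no smaller factor works for all risk levels. The factor $\sqrt2$ is approached as the risk tends to one, and a factor of at least $2/\sqrt3$ is needed as the risk tends to zero.

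## I. Introduction

Minimum-energy control steers a system to a target over a finite horizon with the least input energy. Under process noise the target cannot be reached exactly, and a natural requirement is to end within distance $\epsilon$ of it with probability at least $1-\delta$. Sharma and Katewa [1], [2] studied this problem for open-loop inputs, which move the mean of the terminal error and leave its covariance $\Sigma_e$ fixed. For the normalized error, they showed that the admissible means form an ellipsoid, and they solved the resulting QCQP. For the absolute error, the constraint involves a generalized chi-square distribution, and they replaced it by either a ball or an ellipsoid shaped like $\Sigma_e$. This raises the following question.

> *How well can one quadratic constraint on the mean represent the absolute-error chance constraint, and which weight matrix should it use?*

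The set of admissible means is symmetric, and it is convex by Prékopa's theorem [3]. Hence the exact problem can be treated by general numerical methods, and John's theorem [4] provides an ellipsoid that is correct up to a factor $\sqrt n$ in dimension $n$. We are not aware of an earlier factor that is independent of both the dimension and the risk.

Several safe approximations of related constraints are available. For example, the Chernoff bound, which underlies the Bernstein approximations of [5], gives weights of the form $(I-2t\Sigma_e)^{-1}$ when applied to the squared error. Lubin, Bienstock and Vielma [6] give a conic approximation of two-sided linear constraints with a provable error in the risk. They also prove convexity for a quadratic constraint with one random and one deterministic term. Further, [7] splits quadratic constraints into two-sided ones, and [8] gives sufficient conditions for centered quadratic constraints. There are two differences between these works and ours. First, [6]–[8] let the decision affect the covariance, whereas it is fixed in the open-loop problem. Second, for the Euclidean constraint in general dimension they give only inner approximations, whereas we also prove an outer inclusion.

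A second group of related results concerns Gaussian measures. For example, [9] uses log-concavity of chi-square distribution functions to study centered Gaussians truncated to a ball, and [10] compares ball probabilities up to a dimension-free additive error. Mathis [11] shows that a different body, the zonoid of a noncentered Gaussian, stays close to an ellipsoid. A deterministic analogue of our result is the classical fact that the Minkowski sum of two ellipsoids is within $\sqrt2$ of an ellipsoid (see [12] for such bounds). The comparisons with exponential laws that we use come from reliability theory [13].

This paper makes three contributions.

1. We show that, whenever the zero mean is strictly admissible, the absolute-error constraint is within a factor $\sqrt2$ of one quadratic constraint. Its matrix is a linear combination of $I$ and $\Sigma_e$.
2. We use this to obtain a safe control and two-sided bounds on the optimal energy.
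3. We prove that $\sqrt2$ is the best factor valid for all risk levels, and that neither shape used in [1], [2] admits any uniform factor.

*Notations:* $A^\top$ is the transpose and $A^T$ is the $T$-th power of $A$. The Euclidean norm is $\|\cdot\|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The modified Bessel functions of the first kind are $\mathcal I_0$ and $\mathcal I_1$. Ellipsoids are centered at the origin, and a minimum over the empty set is $+\infty$.

## II. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n,$$
where $x(0)\sim\mathcal N(0,\Sigma_0)$ and the noises $w(t)\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, are independent. Stack the deterministic inputs $u(T-1),\dots,u(0)$ in a vector $u$, and let $C=[B\ \ AB\ \cdots\ A^{T-1}B]$. For a target $x_f$, the error $x(T)-x_f$ equals $\mu+X$ with $X\sim\mathcal N(0,\Sigma_e)$, where
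$$\mu=Cu-x_f,\qquad \Sigma_e=A^T\Sigma_0(A^T)^\top+\sum_{k=0}^{T-1}A^k\Sigma(A^k)^\top\succ0 .$$

### A. The Absolute-Error Constraint

For $\epsilon>0$, $0<\delta<1$ and $Q\succ0$, define
$$\mathcal K\triangleq\{\mu:\ \mathbb P\{\|\mu+X\|\le\epsilon\}\ge1-\delta\},\qquad J^*(x_f)\triangleq\min\{u^\top Qu:\ Cu-x_f\in\mathcal K\}.\tag{1}$$
An ellipsoid $\mathcal E$ *approximates $\mathcal K$ with factor $\kappa$* if $\mathcal E\subseteq\mathcal K\subseteq\kappa\mathcal E$.

**Assumption 1.** $\mathbb P\{\|X\|\le\epsilon\}>1-\delta$.

This excludes only trivial cases. If it fails, then $\mathcal K$ is empty or equals $\{0\}$, by (3) below.

### B. Normalized Coordinates

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_e$. In the lemmas and in the proof of Theorem 5, we rotate and rescale the error so that $\Sigma_e$ is diagonal and $\lambda_1=1/2$. Define
$$b_i\triangleq\frac1{2\lambda_i}-1\ge0,\qquad a_i\triangleq(1+b_i)\mu_i^2,\qquad Y\triangleq\|\mu+X\|^2 .$$
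Then $b_1=0$, and a Gaussian integral gives
$$\mathbb E[e^{-zY}]=\prod_{i=1}^n\Big(1+\frac z{1+b_i}\Big)^{-1/2}\exp\Big(-\frac{a_iz}{z+1+b_i}\Big),\qquad z>-1.\tag{2}$$
Thus $Y$ is distributed as $\|X\|^2$ plus $n$ independent nonnegative variables. The $i$-th is a sum of a Poisson$(a_i)$ number of exponentials with rate $1+b_i$.

Let $F(a,r)\triangleq\mathbb P\{Y\le r\}$, and let $f=\partial_rF$ be the density. Averaging the Gaussian density over sign changes makes it an entire function of $a$. Polar coordinates then show that $F$ is continuously differentiable, with $f>0$, for $r>0$. Differentiating (2) and inverting the Laplace transform gives
$$\frac{\partial F}{\partial a_i}=-D_i,\qquad D_i\triangleq\int_0^re^{-(1+b_i)t}f(a,r-t)\,dt.\tag{3}$$

We write $D=D_1$. As a function of $r$, it is the density of $Y$ plus an independent unit exponential. Since $\partial_rD=f-D$, that sum has distribution function
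$$F^+\triangleq F-D.\tag{4}$$
A unit exponential is the sum of the squares of two independent $\mathcal N(0,1/2)$ variables. Hence $F^+$ is a function of the same kind as $F$, in dimension $n+2$.

## III. Sensitivity of the Success Probability

In this section, we compare the effect of a mean error in direction $i$ with two reference effects: a mean error in the noisiest direction, and a reduction of $r$. At a point $(a,r)$ with $r>0$, define
$$L_i\triangleq D_i/D,\qquad\eta\triangleq f/D .$$
Suppressing $a$, let $\psi(r)\triangleq e^rf(r)$ and $\Psi(r)\triangleq\int_0^r\psi=e^rD(r)$. Let $V$ be a random variable with $\mathbb P\{V>t\}=\Psi(r-t)/\Psi(r)$ for $0\le t\le r$, and let $\tau\triangleq\mathbb E[V]$. Then
$$L_i=\mathbb E[e^{-b_iV}],\qquad\frac FD=\mathbb E[e^V],\qquad\eta=\frac{\psi(r)}{\Psi(r)},\qquad\tau=\frac{\int_0^r\Psi}{\Psi(r)}.\tag{5}$$

We use two classical results.

- *Prékopa's theorem* [3]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
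- *The cut criterion* [14]. Suppose $R_1,R_2$ have equal finite means, and $\mathbb P\{R_1>t\}-\mathbb P\{R_2>t\}$ is nonnegative up to some point and nonpositive after it. Then $\mathbb E[g(R_1)]\le\mathbb E[g(R_2)]$ for all convex $g$.

The required sign pattern holds when $R_1>0$ has a log-concave survival function and $R_2$ is exponential. Indeed, the difference of the logarithms of the survival functions is then concave and vanishes at zero.

**Lemma 1** (*Sensitivity Bounds*). At every $(a,r)$ with $r>0$:

(i) $\dfrac\eta{\eta+b_i}\le L_i\le\dfrac1{1+b_i\tau}$.

(ii) $1-\tau\le D/F\le e^{-\tau}$.

(iii) $1/3\le\eta\tau\le1$.

(iv) $\dfrac{1-F}D\ge\dfrac\eta{1+\sqrt\eta}$. If $\eta<1$, then also $\dfrac{1-F}D\le\dfrac\eta{1-\eta}$.

*Proof.* The value $\Psi(r)$ is the integral over $\{\|y\|^2\le r\}$ of $e^{\|y\|^2}$ times the density of $\mu+X$. This integrand is log-concave because all $b_i\ge0$. Hence $\Psi$ is log-concave, and so is the survival function of $V$.

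The tangent to $\log\Psi$ at $r$ gives $\mathbb P\{V>t\}\le e^{-\eta t}$. This proves the lower bound in (i) and the upper bound in (iii).

Next, apply the cut criterion to $V$ and an exponential with mean $\tau$. This gives the upper bound in (i). It also gives $\mathbb E[e^V]\le1/(1-\tau)$ when $\tau<1$. Together with Jensen's inequality $\mathbb E[e^V]\ge e^\tau$, this proves (ii).

The tangent also gives $D(r+t)\le D(r)e^{(\eta-1)t}$. For $\eta<1$, (4) then yields
$$1-F+D=\int_0^\infty D(r+t)\,dt\le\frac D{1-\eta},$$
which is the upper bound in (iv).

It remains to prove the lower bounds in (iii) and (iv). By (2), we may write $Y=X_1^2+Y'$ in distribution, with $Y'\ge0$ independent of $X_1$. Let $G(r)\triangleq\mathbb E[e^{Y'};\,Y'\le r]$. Then
$$\psi(r)=\pi^{-1/2}\int_{[0,r)}(r-v)^{-1/2}\,dG(v).\tag{6}$$
Let $W=\sum_{i\ge2}(\mu_i+X_i)^2$. The Laplace transform of $\mathcal I_0(2\sqrt{a_1t})$ is $z^{-1}e^{a_1/z}$, so (2) gives
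$$G(r)=e^{-a_1}\,\mathbb E\big[e^W\mathcal I_0\big(2\sqrt{a_1(r-W)}\big);\ W\le r\big].$$
We have $\mathcal I_0(2\sqrt t)=\prod_k(1+4t/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order zero [15]. This function is increasing and log-concave for $t\ge0$. Hence $G$ is log-concave, by the same argument as for $\Psi$.

Let $U>0$ satisfy $\mathbb P\{U\ge t\}=G(r-t)/G(r)$, and put $k=\pi^{-1/2}G(r)$. From (6) and its first two integrals,
$$\psi(r)=k\,\mathbb E[U^{-1/2}],\qquad\Psi(r)=2k\,\mathbb E[U^{1/2}],\qquad\int_0^r\Psi=\tfrac43k\,\mathbb E[U^{3/2}].$$
The Cauchy–Schwarz inequality now gives
$$\eta\tau=\frac{\mathbb E[U^{-1/2}]\,\mathbb E[U^{3/2}]}{3\,(\mathbb E[U^{1/2}])^2}\ge\frac13 .$$

Finally, (6) implies $\psi(r+t)\ge k\,\mathbb E[(U+t)^{-1/2}]$ for $t\ge0$. Therefore
$$\frac{1-F}f\ge\frac{\mathbb E[g(U^{-1/2})]}{\mathbb E[U^{-1/2}]},\qquad g(v)\triangleq\int_0^\infty\frac{v\,e^{-t}}{\sqrt{1+tv^2}}\,dt,$$
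and $g$ is concave for $v>0$. Let $U_0$ be exponential with rate $\ell$, chosen so that $\mathbb E[U_0^{-1/2}]=\sqrt{\pi\ell}$ equals $\mathbb E[U^{-1/2}]$.

The pair $(U,U_0)$ has the sign pattern of the cut criterion. A decreasing map reverses both the order and the signs, so $(U^{-1/2},U_0^{-1/2})$ has the same pattern. Applying the criterion to $1/v$ and to $-g$ gives
$$\mathbb E[U^{1/2}]\le\tfrac12\sqrt{\pi/\ell},\qquad\mathbb E[g(U^{-1/2})]\ge\int_0^\infty\!\!\int_0^\infty\frac{\ell e^{-\ell v-t}}{\sqrt{v+t}}\,dv\,dt=\frac{\sqrt{\pi\ell}}{1+\sqrt\ell}.$$
The first inequality gives $\eta\ge\ell$. The second then gives $(1-F)/f\ge1/(1+\sqrt\eta)$. Multiplying by $\eta=f/D$ completes the proof. ∎

Next, we show that the lower bound in Lemma 1(i) is accurate up to a constant.

**Lemma 2** (*Reverse Bounds*). At every $(a,r)$ with $r>0$,
$$(\eta+b_i)L_i\le\tfrac32\eta,\qquad b_iL_i\le\tfrac54\eta.\tag{7}$$

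*Proof.* If $b_i=0$, then $L_i=1$ and both bounds hold. Let $b=b_i>0$. The bounds are equivalent to
$$D_i\le\frac32\,\frac{fD}{f+bD},\qquad bD_i\le\frac54f.\tag{8}$$

By (2), $Y$ is distributed as $X_1^2+X_i^2$ plus an independent nonnegative variable. Thus $(f,D,D_i)$ is an average of translates of the same triple for $X_1^2+X_i^2$, taken as zero at negative arguments. The right sides in (8) are concave in $(f,D)$. By Jensen's inequality, it suffices to treat $Y=X_1^2+X_i^2$.

In that case, with $z=br/2$,
$$(f,D,D_i)=\sqrt{1+b}\;e^{-r-z}\,\big(\mathcal I_0(z),\ r(\mathcal I_0+\mathcal I_1)(z),\ r(\mathcal I_0-\mathcal I_1)(z)\big).$$
The first entry follows from polar coordinates. The other two follow from (3) and the identities $\frac d{dz}[ze^{\mp z}(\mathcal I_0\pm\mathcal I_1)]=e^{\mp z}\mathcal I_0$. With $\rho=\mathcal I_1(z)/\mathcal I_0(z)$, (8) becomes
$$\frac{1-\rho}{1+\rho}+2z(1-\rho)\le\frac32,\qquad2z(1-\rho)\le\frac54 .$$
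Both are proved in Lemma A.1 in the appendix. ∎

## IV. Quadratic Approximation of the Chance Constraint

### A. Construction of the Ellipsoid

The construction uses only mean errors along a unit eigenvector $v_1$ of $\Sigma_e$ for $\lambda_1$. For $s\ge0$, let $q(s)$ be the $(1-\delta)$-quantile of $\|\sqrt s\,v_1+X\|^2$. It is continuous, unbounded and, by (3), strictly increasing. Under Assumption 1, there is a unique $\bar s>0$ with $q(\bar s)=\epsilon^2$.

Let $(\xi,\zeta)$ solve
$$\min_{\xi,\zeta>0}\ \xi\zeta\qquad\text{s.t.}\qquad\frac s\xi+\frac{\epsilon^2-q(s)}\zeta\le2\quad\text{for all }s\in[0,\bar s].\tag{9}$$
In the variables $(1/\xi,1/\zeta)$, this maximizes the product of the coordinates over a compact convex subset of the quadrant with nonempty interior. Hence the solution exists and is unique. Define
$$P\triangleq\xi\,\frac{\Sigma_e}{\lambda_1}+\zeta\Big(I-\frac{\Sigma_e}{\lambda_1}\Big)\succ0,\qquad\mathcal E\triangleq\{\mu:\ \mu^\top P^{-1}\mu\le1\}.\tag{10}$$

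The construction commutes with rotation and rescaling, so we may use the coordinates of Section II-B. Define
$$\theta\triangleq\frac\xi\zeta,\qquad h(\alpha)\triangleq\frac{\epsilon^2-q(\xi\alpha)}\zeta,\qquad p(\alpha,\beta)\triangleq\big((\xi\alpha,0,\dots,0),\ \epsilon^2-\zeta\beta\big).$$
Here $p(\alpha,\beta)$ is a point in the $(a,r)$ space. For $\alpha,\beta\ge0$, we have
$$F(p(\alpha,\beta))\ge1-\delta\iff\beta\le h(\alpha)\ \Longrightarrow\ \alpha+\beta\le2.\tag{11}$$
We call $\alpha\mapsto p(\alpha,h(\alpha))$, $0\le\alpha\le\bar s/\xi$, the *boundary curve*.

**Lemma 3** (*Boundary Curve*). Under Assumption 1:

(i) Along the boundary curve, $h'=-\theta/\eta$, and $D$ is nonincreasing in $\alpha$.

(ii) There exist $0\le\alpha_1\le1\le\alpha_2\le2$ with $h(\alpha_j)=2-\alpha_j$.

(iii) For $\alpha\in[\alpha_1,\alpha_2]$,
$$h(\alpha)\ge2-\alpha-(\sqrt\alpha-\sqrt{\alpha_1})(\sqrt{\alpha_2}-\sqrt\alpha).$$

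(iv) If $\alpha_1>0$, then $\eta=\theta$ at the point $\alpha_1$ of the curve. If also $\theta\le1/3$, then $h(\alpha)\ge(4-\alpha)/3$ on $[0,\alpha_1]$.

*Proof.* (i) Implicit differentiation and (3) give $q'=1/\eta$, so $h'=-\theta/\eta$. By (2), the Laplace transform of $\Psi$ depends on $a_1$ through the factor $e^{-a_1+a_1/z}$. Hence $\partial_{a_1}\Psi=-\Psi+\int_0^r\Psi$, that is, $\partial_{a_1}\log D=\tau-1$. Also, $\partial_r\log D=\eta-1$. Along the curve, Lemma 1(iii) therefore gives
$$\frac{d\log D}{ds}=\tau-1+\frac{\eta-1}\eta=\tau-\frac1\eta\le0 .$$

(ii) By optimality, the set of $\alpha\in[0,\bar s/\xi]$ with $\alpha+h(\alpha)=2$ is nonempty. It is compact, and it lies in $[0,2]$ since $h\ge0$ there. Replacing $(\xi,\zeta)$ by $(e^{-t}\xi,e^t\zeta)$ keeps the product and changes the constraint function to $e^t\alpha+e^{-t}h(\alpha)$. On this set, its derivative at $t=0$ is $2(\alpha-1)$. If the set lay strictly on one side of $1$, a small $t$ of suitable sign would make all constraints in (9) strict. We could then decrease $\xi\zeta$, a contradiction.

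(iii) By Prékopa's theorem, $\mathbb P\{\|tv_1+X\|^2\le r\}$ is log-concave in $(t,r)$. Its superlevel set at $1-\delta$ is the epigraph of $t\mapsto q(t^2)$. Hence $t\mapsto h(t^2)$ is concave. The right side in (iii) is its chord between $\sqrt{\alpha_1}$ and $\sqrt{\alpha_2}$, evaluated at $t=\sqrt\alpha$.

(iv) Since $\alpha_1>0$ and $h(\alpha_1)\ge1$, the point $\alpha_1$ is an interior maximizer of $\alpha+h(\alpha)$. Thus $h'(\alpha_1)=-1$, which gives $\eta=\theta$ there.

Now let $\theta\le1/3$, and let $D_*$ be the value of $D$ at $\alpha_1$. At a point $\alpha\le\alpha_1$ of the curve, part (i) and Lemma 1(iv) give
$$\frac\eta{1+\sqrt\eta}\le\frac\delta D\le\frac\delta{D_*}\le\frac\theta{1-\theta}\le\frac{3\theta}2\le\frac12 .$$
The left side is increasing in $\eta$ and equals $1/2$ at $\eta=1$. So $\eta\le1$, and the same chain then gives $\eta\le3\theta$. Hence $h'\le-1/3$ on $[0,\alpha_1]$, and
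$$h(\alpha)\ge2-\alpha_1+\frac{\alpha_1-\alpha}3\ge\frac{4-\alpha}3 .$$
∎

### B. The Approximation Theorem

We compare a general mean error with points $p(\alpha,\beta)$ through the following minimum principle.

**Lemma 4** (*Exchange Principle*). Let $H$ be continuous on the triangle with vertices $p_0,p_1,p_2$, and let $H\ge c$ on the edge $[p_1,p_2]$. Suppose that, at every point of the triangle where $H<c$, the function $H$ is differentiable and $\nabla H\cdot(p_0-p_j)\ge0$ for some $j\in\{1,2\}$. Then $H\ge c$ on the whole triangle.

*Proof.* Suppose $H(p)<c$ at some point $p$, and choose $0<\varepsilon<c-H(p)$. Minimize $H(t_0p_0+t_1p_1+t_2p_2)+\varepsilon t_0$ over the probability simplex. At a minimizer we have $H<c$, so $t_0>0$. Moving weight from $p_0$ to a suitable $p_j$ changes the objective at the rate $\nabla H\cdot(p_j-p_0)-\varepsilon<0$. This is a contradiction. ∎

**Theorem 5** (*Ellipsoidal Approximation*). Let $\Sigma_e\succ0$, $\epsilon>0$ and $0<\delta<1$ satisfy Assumption 1. Then the ellipsoid (10) satisfies
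$$\mathcal E\subseteq\mathcal K\subseteq\sqrt2\,\mathcal E .$$

*Proof.* Fix $\mu$, with corresponding vector $a$, and let $p_0=(a,\epsilon^2)$. Put
$$\omega_i\triangleq\frac{a_i}{\zeta(\theta+b_i)},\qquad\text{so that}\qquad\sum_i\omega_i=\mu^\top P^{-1}\mu .$$
At any point with $r>0$, (3) gives
$$\nabla F\cdot\big(p_0-p(\alpha,\beta)\big)=\zeta D\Big[\theta\alpha+\eta\beta-\sum_i\omega_i(\theta+b_i)L_i\Big].\tag{12}$$
Here $D$, $\eta$ and $L_i$ are evaluated at that point, while $\theta$ and $\omega_i$ are fixed.

*Outer inclusion.* Suppose $\omega\triangleq\sum_i\omega_i>2$. Take $p_1=p(\omega,0)$ and $p_2=p(0,\omega)$. By (11) and compactness, there is $c\in(0,1-\delta)$ such that $F\le c$ on $[p_1,p_2]$. Wherever $F>c$ we have $r>0$, and Lemma 1(i) gives
$$(\theta+b_i)L_i\ge\frac{\eta(\theta+b_i)}{\eta+b_i}\ge\min\{\theta,\eta\}.$$
So (12) is nonpositive for $p_1$ or for $p_2$. Lemma 4, applied to $-F$, gives $F(p_0)\le c<1-\delta$. Hence $\mu\notin\mathcal K$.

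*Inner inclusion.* Suppose $\sum_i\omega_i\le1$. By (12), the derivative condition of Lemma 4 holds for $F$ and a vertex $p(\alpha,\beta)$ whenever
$$(\theta+b_i)L_i\le\theta\alpha+\eta\beta\qquad\text{for all }i.\tag{13}$$
We take $p_1=p(1,\frac12)$. At points with $\eta\le\theta$, this vertex satisfies (13), because $L_i\le1$ and (7) give
$$(\theta+b_i)L_i=(\theta-\eta)L_i+(\eta+b_i)L_i\le\theta+\tfrac12\eta.\tag{14}$$
The vertex $p_2$ must handle points with $\eta>\theta$, and we choose it in two ways. In both cases we first show that $F\ge1-\delta$ on $[p_1,p_2]$. This also ensures $r>0$ on the whole triangle.

*Case 1: $\alpha_1\le3/4$ or $\theta\le1/3$.* Take $p_2=p(\frac14,\frac54)$. By (11), we need $h(\alpha)\ge\frac32-\alpha$ for $\frac14\le\alpha\le1$.

- If $\alpha\ge\alpha_1$, this follows from Lemma 3(iii), since the product there is at most $\alpha_2/4\le1/2$.
- If $\alpha<\alpha_1\le3/4$, then $h(\alpha)\ge h(\alpha_1)\ge\frac54\ge\frac32-\alpha$.
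- If $\alpha<\alpha_1$ and $\theta\le1/3$, then Lemma 3(iv) gives $h(\alpha)\ge(4-\alpha)/3\ge\frac32-\alpha$.

At points with $\eta>\theta$, (7) gives
$$(\theta+b_i)L_i=\frac\theta\eta(\eta+b_i)L_i+\Big(1-\frac\theta\eta\Big)b_iL_i\le\frac32\theta+\frac54(\eta-\theta)=\frac\theta4+\frac{5\eta}4 .$$
This is (13) for $p_2$. Lemma 4 yields $F(p_0)\ge1-\delta$.

*Case 2: $\alpha_1>3/4$ and $\theta>1/3$.* Take $p_2=p(\alpha_1,2-\alpha_1)$, which lies on the boundary curve. For $\alpha\in[\alpha_1,1]$ we have $\sqrt{\alpha_2}-\sqrt\alpha\le\sqrt\alpha+\sqrt{\alpha_1}$. Lemma 3(iii) then gives $h(\alpha)\ge2+\alpha_1-2\alpha$. Both $(1,\frac12)$ and $(\alpha_1,2-\alpha_1)$ lie on or below this line. Hence $F\ge1-\delta$ on $[p_1,p_2]$.

If $\eta>\theta$, then $\theta+\eta\le\theta\alpha_1+\eta(2-\alpha_1)$. In view of (14), the derivative condition therefore holds at every point where
$$(\theta+b_i)L_i\le\theta+\eta\qquad\text{for all }i.\tag{15}$$
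We use this criterion first for $F^+$ and then for $F$.

The function $F^+$ is of the same kind as $F$, so the criterion applies to it with its own quantities $L_i^+$ and $\eta^+$. Its function $\psi^+$ equals $\Psi$, which is nondecreasing. Consequently,
$$b_iL_i^+=\frac{b_i\int_0^re^{-b_it}\psi^+(r-t)\,dt}{\Psi^+(r)}\le\eta^+ ,$$
and (15) holds for $F^+$ everywhere.

Let $D_*$ and $\tau_*$ be the values of $D$ and $\tau$ at $p_2$. For $p(\alpha,\beta)$ on the edge, monotonicity in $r$, (4) and Lemma 3(i) give
$$F^+(p(\alpha,\beta))\ge F^+(p(\alpha,h(\alpha)))\ge1-\delta-D_* .$$
By Lemma 4, we have $F^+\ge1-\delta-D_*=F^+(p_2)>0$ on the whole triangle.

Now consider a point of the triangle where $F<1-\delta$. We apply Lemma 1(ii) at this point, and Lemma 1(ii) and (iii) at $p_2$, where $\eta=\theta$. This gives
$$\tau\ge\frac{F^+}F\ge1-\frac{D_*}{1-\delta}\ge1-e^{-\tau_*}\ge1-e^{-1/(3\theta)}\overset{(a)}{\ge}\frac{1-e^{-1}}{3\theta}>\frac1{5\theta},$$
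where $(a)$ uses $1/(3\theta)<1$ and the concavity of $1-e^{-t}$. Lemma 1(i) then gives $b_iL_i\le(1-L_i)/\tau\le5\theta(1-L_i)$. Combining this with (7),
$$b_iL_i=\tfrac45b_iL_i+\tfrac15b_iL_i\le\eta+\theta(1-L_i),$$
which is (15). Lemma 4 yields $F(p_0)\ge1-\delta$.

In both cases $\mu\in\mathcal K$, and the proof is complete. ∎

**Remark 1** (*Computation*). Problem (9) is a convex problem in the two variables $(1/\xi,1/\zeta)$, whatever the value of $n$. It needs only the scalar function $q$, which can be evaluated by one-dimensional quadrature [16] and root finding. It does not involve $B$, $Q$ or $x_f$. The matrix $P$ is monotone in $\xi$ and $\zeta$. Hence lower estimates of both, accurate to a factor $1+\varepsilon$, give a safe ellipsoid with factor $\sqrt{2(1+\varepsilon)}$. □

**Remark 2** (*Ellipsoidal Targets*). For $M\succ0$, a chance constraint on $(\mu+X)^\top M(\mu+X)$ is covered by applying Theorem 5 to $M^{1/2}(\mu+X)$. □

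### C. Consequences for Minimum-Energy Control

For $\gamma>0$, consider the QCQP
$$J_\gamma(x_f)\triangleq\min\{u^\top Qu:\ (Cu-x_f)^\top P^{-1}(Cu-x_f)\le\gamma\},\tag{16}$$
and let $u_\gamma$ be its minimizer when it is feasible.

**Theorem 6** (*Safe Control and Energy Bounds*). Under Assumption 1, every input that is feasible for (16) with $\gamma=1$ satisfies the chance constraint in (1). Further, for every $x_f$,
$$J_2(x_f)\le J^*(x_f)\le J_1(x_f)\le\tfrac12J^*(\sqrt2\,x_f).$$

*Proof.* The first claim and the first two inequalities follow from Theorem 5. If $Cu-\sqrt2x_f\in\mathcal K$, then $C(u/\sqrt2)-x_f\in\mathcal E$. The input $u/\sqrt2$ has half the energy of $u$, which gives the last inequality. ∎

We add three comments on this result.

- Problem (16) is the QCQP of [2, Theorem 1] with $P$ in place of $\Sigma_e$. If $x_f^\top P^{-1}x_f\le\gamma$, then $u_\gamma=0$. Otherwise, if (16) is strictly feasible, then
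$$u_\gamma=Q^{-1}C^\top S^{-1}x_f,\qquad S=P/\nu+CQ^{-1}C^\top,$$
where $\nu>0$ solves $x_f^\top S^{-1}PS^{-1}x_f=\gamma\nu^2$.
- The factor $\sqrt2$ concerns the admissible mean error. It does not bound the ratio $J_1/J^*$, since $J^*$ may be zero. For a given instance with $J_1<\infty$, the excess energy is at most $J_1-J_2$.
- If $C$ has full row rank, then $u_\gamma$ is continuous in $\gamma$. Either $u_2$ is admissible, and hence optimal, or some $\gamma\in[1,2)$ meets the chance constraint with equality.

## V. Fundamental Limits on Quadratic Approximation

In this section, we give lower bounds on the approximation factor. Every $\Sigma_e\succ0$ is a terminal covariance, as the choice $A=0$ shows. An *instance* is a pair $(\Sigma_e,\epsilon)$ that satisfies Assumption 1 at the given $\delta$.

**Proposition 7** (*Lower Bounds*). Let $n\ge2$.

(i) If $\kappa<\sqrt2$, then for every $\delta$ close enough to $1$ there is an instance in which no ellipsoid has factor $\kappa$.

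(ii) If $\kappa<2/\sqrt3$, the same holds for every $\delta$ close enough to $0$.

(iii) Fix any $\delta\in(0,1)$. Over all instances, the best factor achieved by ellipsoids $\{\mu^\top\Sigma_e^{-1}\mu\le\gamma\}$ is unbounded. For balls, its supremum is at least $\Phi^{-1}(1-\delta/2)$.

*Proof.* Take $\Sigma_e=\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$, and consider means in the first two coordinates. As $\sigma\to0$, the success probability tends to
$$\Pi(\mu_1,\mu_2)=\mathbb P\{(\mu_1+Z)^2+\mu_2^2\le\epsilon^2\},\qquad Z\sim\mathcal N(0,1).$$
Strict inequalities between $\Pi$ and $1-\delta$ at finitely many points persist for small $\sigma>0$. A strictly admissible point implies Assumption 1, by (3).

Let $R(t)$ be the $(1-\delta)$-quantile of $|t+Z|$. Then $\Pi-(1-\delta)$ has the sign of $\epsilon^2-R(\mu_1)^2-\mu_2^2$. Let $N$ be a quadratic form with $\{N\le1\}\subseteq\mathcal K\subseteq\{N\le\kappa^2\}$, and fix $c\in(0,1)$.

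(i) Let $\epsilon=1$ and $1-\delta=e^{-d^2/2}$. For large $d$,
$$\Pi(cd,\pm c)\ge2\sqrt{1-c^2}\,\varphi(cd+1)>1-\delta,\qquad\Pi(d/c,0)\le2\varphi(d/c-1)<1-\delta,$$
and $\Pi(0,1/c)=0$. Averaging over the sign removes the cross term of $N$, so
$$\kappa^2\ge\tfrac12\big[N(cd,c)+N(cd,-c)\big]=c^4\big[N(d/c,0)+N(0,1/c)\big]>2c^4 .$$
Taking $c$ close to $1$ proves (i).

(ii) Let $z=\Phi^{-1}(1-\delta)$, $z'=\Phi^{-1}(1-\delta/2)$ and $\epsilon=z+1$. We have $|t|+z\le R(t)\le|t|+z'$, and $z'-z\to0$ as $\delta\to0$. In the coordinates $(\mu_1,\mu_2)=(t,\sqrt{2z}\,v)$, it follows that
$$\frac{\epsilon^2-R(\mu_1)^2-\mu_2^2}{2z}\to1-|t|-v^2 .$$
For small $\delta$, the points $(t,v)=(c,0)$ and $(0,c)$ are therefore admissible, and the points $c^{-1}(\frac12,\pm\frac1{\sqrt2})$ are not. Writing $N$ in these coordinates and averaging over the sign,
$$1<c^{-4}\big[\tfrac14N(c,0)+\tfrac12N(0,c)\big]\le\frac{3\kappa^2}{4c^4}.$$
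Taking $c$ close to $1$ proves (ii).

(iii) Fix $\epsilon>z'=R(0)$. As $\sigma\to0$, the intercepts of $\mathcal K$ on the first two axes tend to positive finite limits. An ellipsoid shaped like $\Sigma_e$ has axis ratio $1/\sigma$, so its factor diverges.

Next, expanding $\Phi(R-t)-\Phi(-R-t)=1-\delta$ at $t=0$ gives $R(t)^2=z'^2(1+t^2)+O(t^4)$. As $\epsilon\downarrow z'$, the ratio of the second limiting intercept to the first therefore tends to $z'$. The factor of any ball is at least this ratio. ∎

**Remark 3** (*Direction of the Weights*). Lemma 3(ii) gives $\xi\le\bar s$, and the constraint (9) at $s=0$ gives $\zeta\ge(\epsilon^2-q(0))/2$. In the high-confidence instances of part (ii), these bounds imply $\xi/\zeta\to0$ when $\sigma\to0$ and then $\delta\to0$. There the ellipsoid (10) is shortest in the noisiest direction, whereas an ellipsoid shaped like $\Sigma_e$ is longest in that direction. □

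## VI. Conclusion

We showed that, for a known positive definite covariance and under Assumption 1, the absolute-error chance constraint of open-loop SMEC is within a factor $\sqrt2$ of one quadratic constraint. The weight matrix is built from a single scalar quantile function, and the known QCQP solution applies with this weight. No smaller factor holds uniformly over risk levels.

We did not determine the best factor at a fixed risk level. As $\delta\to0$, our results place it between $2/\sqrt3$ and $\sqrt2$. Other open directions are the case in which $C$ and $\Sigma_e$ are estimated from data, and non-Gaussian noise.

## Appendix

**Lemma A.1** (*Bessel Ratio Bounds*). For $z>0$ and $\rho=\mathcal I_1(z)/\mathcal I_0(z)$,
$$\frac{1-\rho}{1+\rho}+2z(1-\rho)<\frac32,\qquad2z(1-\rho)<\frac54 .$$

*Proof.* The first inequality is equivalent to
$$\Gamma(z)\triangleq\mathcal I_0^2+5\mathcal I_0\mathcal I_1-4z(\mathcal I_0^2-\mathcal I_1^2)>0 .$$
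Let $c_k=(2k)!/(4^kk!^4)$. The product series for Bessel functions [15, §5.41] give
$$\mathcal I_0^2=\sum_{k\ge0}c_kz^{2k},\qquad\mathcal I_0^2-\mathcal I_1^2=\sum_{k\ge0}\frac{c_kz^{2k}}{k+1},\qquad\mathcal I_0\mathcal I_1=\sum_{k\ge0}\frac{(2k+1)c_kz^{2k+1}}{2(k+1)^2}.$$
Hence
$$\Gamma(z)=\sum_{k\ge0}c_kz^{2k}+\sum_{k\ge0}\frac{(2k-3)c_k}{2(k+1)^2}z^{2k+1}.$$
All terms of degree at least five are positive. Therefore
$$32\,\Gamma(z)\ge3z^4-2z^3+16z^2-48z+32=3\Big(z^2-\frac z3-1\Big)^2+\frac{65}3z^2-50z+29 .$$
The final quadratic has discriminant $-40/3$, so $\Gamma>0$.

For the second inequality, let $y(z)=z(1-\rho)$, so that $y(0)=0$. The Riccati equation $\rho'=1-\rho/z-\rho^2$ gives $y'=1-y(1+\rho)$. Suppose $y$ reaches $5/8$. At the first such point $y'\ge0$, so $\rho\le3/5$. Then
$$\frac{1-\rho}{1+\rho}+2y\ge\frac14+\frac54=\frac32,$$
which contradicts the first inequality. ∎

## References

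[1] V. Sharma and V. Katewa, "Minimum-energy control for stochastic linear systems: A data-driven approach with finite-sample guarantees," arXiv:2610.27599, 2026.

[2] V. Sharma and V. Katewa, "Minimum-energy control for stochastic linear systems," arXiv:2610.13424, 2026.

[3] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[4] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948, pp. 187–204.

[5] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, no. 4, pp. 969–996, 2006.

[6] M. Lubin, D. Bienstock, and J. P. Vielma, "Two-sided linear chance constraints and extensions," arXiv:1507.01995, 2015.

[7] J. Pilipovsky and P. Tsiotras, "Covariance steering with optimal risk allocation," arXiv:2009.09554, 2020.

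[8] T. Dokania and Y. K. Nakka, "Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints," arXiv:2603.19454, 2026.

[9] R. Mukerjee and S. H. Ong, "Variance and covariance inequalities for truncated joint normal distribution via monotone likelihood ratio and log-concavity," arXiv:1311.6018, 2013.

[10] F. Götze, A. Naumov, V. Spokoiny, and V. Ulyanov, "Large ball probabilities, Gaussian comparison and anti-concentration," *Bernoulli*, vol. 25, no. 4A, pp. 2538–2563, 2019.

[11] L. Mathis, "Gaussian zonoids, Gaussian determinants and Gaussian random fields," arXiv:2203.00651, 2022.

[12] A. B. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser, 1997.

[13] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[14] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

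[15] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[16] J. P. Imhof, "Computing the distribution of quadratic forms in normal variables," *Biometrika*, vol. 48, pp. 419–426, 1961.
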